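\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wconv}{\Rightarrow}
\allowdisplaybreaks

\title{Strong Gaussian approximations with anticipating multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gaussian approximations for partial sums with data-dependent multipliers assume that each multiplier is computed from the past. We study how far this can be relaxed. Let each multiplier use a prescribed set of other observations, let $\omega_n$ be the largest number of times whose multipliers all use each other's observations, and let $\Lambda_n^2$ bound the total squared estimation error. For independent standardized data with bounded moments of some order $q>2$, the central limit theorem holds for all such data and multipliers if and only if $\Lambda_n^2\omega_n=o(n)$. The functional limit theorem holds if $\Lambda_n^2\omega_n\log^2 n=o(n)$, and an example shows that some logarithmic factor is necessary, even if $\omega_n=1$. None is needed for two-sided windows, or for bounded multipliers that look into the future along a triangle-free graph. The upper bounds extend to high-dimensional time series under physical dependence, provided that the prescribed sets refer to innovations and leave a gap around the present. They do not extend to multipliers that use future observations of such a series.
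\end{abstract}

\section{Introduction}

The partial sums of centered, weakly dependent random vectors $X_t$ are close to a Gaussian process. For nonstationary or high-dimensional data, this is expressed by a coupling in place of Donsker's theorem; see \citet{MS23} and \citet{BKW24}. In statistical applications, the summands often carry estimated weights, and the process of interest is
\[
S_n(u)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor un\rfloor}\hat g_tX_t,\qquad u\in[0,1],
\]
where the random matrices $\hat g_t$ estimate deterministic matrices $g_t$. \citet{Mies24}, following \citet{Mies23}, gives conditions under which $\hat g_t$ may be replaced by $g_t$. Their strength is that the estimator is a black box, which enters through its total squared error $\Lambda^2=\sum_t\EE\|\hat g_t-g_t\|^2$. The price is his Assumption (A.M), by which $\hat g_t$ may depend only on the past up to time $t-L$. This rules out two-sided smoothers, leave-one-out estimators and cross-fitting.

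For particular splitting schemes, the effect of using later observations is well studied. Cross-fitting with a fixed number of folds is valid for independent data \citep{Che18}, and with buffers between the folds for $\beta$-mixing data \citep{Sem23}. In the other direction, parity rules are a classical source of counterexamples for leave-one-out methods \citep{KR99}, and the mean squared error of $K$-fold cross-validation can be of order $K/n$ \citep{NUW25}. Hoeffding expansions and parity rules also underlie the recent sharp bounds for cross-validation in \citet{CV27}. These results concern folds and a single sum. We allow $\hat g_t$ to depend on an arbitrary prescribed set, and we treat the whole partial sum process. The results are as follows.
\begin{itemize}
\item[(i)] At a fixed time, the worst-case error for independent data is of order $\Lambda\sqrt{\omega/n}$, for every choice of sets. Here $\omega$ is the clique number of the graph that joins two times if each multiplier may use the other's observation.
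\item[(ii)] Uniformly in time, the error is larger by a factor of order at most $\log(4n/\omega)$. For suitable sets it is larger by a factor of order $\sqrt{\log(2n/\omega)}$. Thus the functional central limit theorem (FCLT) can fail while the finite-dimensional distributions converge.
\item[(iii)] We prove a maximal inequality without logarithm for sums that look ahead along a triangle-free graph, whatever its chromatic number. It yields the FCLT for bounded multipliers and independent data as soon as $\Lambda^2=o(n)$.
\item[(iv)] The upper bounds hold for time series if the sets refer to innovations. If they refer to observations, one future observation per multiplier can reduce the theory to the Cauchy--Schwarz inequality.
\end{itemize}
The clique number in (i) also governs a hat guessing game \citep{Fei10,HK10}, and the construction in (ii) adapts the classical rearrangement of the Haar system \citep{NU67}. To our knowledge, the inequality in (iii) is new. We do not close the gap between the two logarithmic factors in (ii).

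\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|X\|_{\Le_p}=(\EE\|X\|^p)^{1/p}$, and $[n]=\{1,\dots,n\}$. Intervals of indices contain integers only. The seeds $\epsilon_i$, $i\in\Z$, are iid $U(0,1)$, and $\eta_i=\sgn(\epsilon_i-\frac12)$. For $B\subset\Z$, let $\F_B=\sigma(\epsilon_i:i\in B)$. The operator $\EE^i$ integrates out $\epsilon_i$ and keeps all other seeds fixed. Weak convergence, denoted by $\wconv$, takes place in the Skorokhod space for processes, and $W$ is a standard Brownian motion. All objects may depend on $n$, which we mostly suppress. The exponent $q>2$ is fixed.

\section{Maximal inequalities for anticipating sums}

Consider square integrable random vectors $\xi_1,\dots,\xi_n$ in $\R^m$ and sets $B_t\subset\Z$ such that
\begin{equation}
\xi_t\text{ is $\F_{B_t}$-measurable},\qquad \EE^t\xi_t=0. \tag{B}\label{B}
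\end{equation}
If $B_t=(-\infty,t]$, these are martingale differences. In general, we define two graphs on $[n]$. The \emph{look-ahead graph} $H^+$ joins $s<t$ if $t\in B_s$. The \emph{mutual graph} $H$ joins $s<t$ if $t\in B_s$ and $s\in B_t$. Let
\begin{itemize}
\item $\omega$ be the clique number of $H$,
\item $\chi$ be the chromatic number of $H^+$,
\item $\kappa$ be the smallest integer such that each of the sets $T_s=\{s\}\cup\{t<s:s\in B_t\}$, $s\in[n]$, splits into at most $\kappa$ independent sets of $H^+$.
\end{itemize}
Then $\omega\le\kappa\le\chi$, and $\kappa\le2$ if $H^+$ has no triangle.

\begin{theorem}\label{thm:ineq}
Assume \eqref{B}. Put $F_k=\sum_{t\le k}\xi_t$, $F^*=\max_{k\le n}\|F_k\|$, and $\sigma_p^2=\sum_{t=1}^n\|\xi_t\|_{\Le_p}^2$. Then
\begin{enumerate}[(i)]
\item $\|F_k\|_{\Le_2}\le\sqrt\omega\,\sigma_2$ for every $k$;
\item $\|F^*\|_{\Le_2}\le\min\{\sqrt\omega\log_2(4n/\omega),\,2\sqrt\chi\}\,\sigma_2$;
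\item $\|F^*\|_{\Le_p}\le C_{p,q}\sqrt\kappa\,\sigma_q$ for $2<p<q$, where $C_{p,q}$ depends on $p$ and $q$ only.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cubes}
Part (ii) combines (i) with the Rademacher--Menshov argument, and Doob's inequality with a colouring argument as in \citet{Jan04}. Part (iii) applies to graphs that no bounded number of colours can handle. For example, let $B_t=(-\infty,t]\cup\{t+j^3:j\ge1\}$. Then $H^+$ has no triangle, because $x^3+y^3=z^3$ has no solution in positive integers. However, $\chi\to\infty$ as $n\to\infty$, because every set of integers of positive upper density contains two elements that differ by a positive cube \citep{Sar78}.
\end{remark}

\section{Strong approximation with anticipating multipliers}

We use the model of \citet{Mies24}. Let $X_t=G_t(\epsilon_t,\epsilon_{t-1},\dots)\in\R^d$ be centered, with finite $q$-th moment. Let $X_t^{(h)}$ be obtained by replacing $\epsilon_{t-h}$ with an independent copy. The physical dependence measure of \citet{Wu05} is
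\[
\delta(h)=\max_{t\le n}\|X_t-X_t^{(h)}\|_{\Le_q}.
\]
By \emph{independent data} we mean $X_t=G_t(\epsilon_t)$, so that $\delta(h)=0$ for $h\ge1$.

A \emph{design with gap} $L\ge1$ is a family of sets $A_t\subset\Z$, $t\in[n]$, with $A_t\cap(t-L,t+L)=\emptyset$. On the multipliers $\hat g_t\in\R^{m\times d}$ we impose only that
\begin{equation}
\hat g_t\text{ is $\F_{A_t}$-measurable}. \tag{A.V}\label{AV}
\end{equation}
Assumption (A.M) is the special case $A_t=(-\infty,t-L]$. For deterministic matrices $g_t$, write $e_t=\hat g_t-g_t$ and
\[
\Lambda^2=\sum_{t=1}^n\|e_t\|_{\Le_2}^2,\qquad
\Lambda_{(q)}^2=\sum_{t=1}^n\|e_t\|_{\Le_q}^2,\qquad
\Upsilon^2=\sum_{h\ge L}\delta(h)^2.
\]
We call $\Lambda$ the \emph{error} of the multipliers, and study the remainder
\[
R_k=\frac1{\sqrt n}\sum_{t=1}^k e_tX_t,\qquad R^*=\max_{k\le n}\|R_k\|.
\]
Any Gaussian coupling for the partial sums of $g_tX_t$, such as that of \citet{MS23}, is also a coupling for those of $\hat g_tX_t$, with an additional uniform error of at most $R^*$ after division by $\sqrt n$.

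Under serial dependence, there is a pair of graphs for each lag $0\le h<L$. The graph $H_h^+$ joins $s<t$ if $t-h\in A_s$, and $H_h$ joins them if moreover $s-h\in A_t$. Define $\omega_h,\chi_h,\kappa_h$ from these graphs as in Section 2.

\begin{theorem}\label{thm:upper}
Let \eqref{AV} hold for a design with gap $L$. Then, for all $k\le n$ and all dimensions $d$ and $m$,
\begin{align}
\EE\|R_k\|&\le\frac{\Lambda}{\sqrt n}\sum_{h<L}\delta(h)\sqrt{\omega_h}+\Lambda\Upsilon,\label{U1}\\
\EE R^*&\le\frac{\Lambda}{\sqrt n}\sum_{h<L}\delta(h)\min\Big\{\sqrt{\omega_h}\log_2\frac{4n}{\omega_h},\,2\sqrt{\chi_h}\Big\}+\Lambda\Upsilon,\label{U2}\\
\EE R^*&\le C_q\frac{\Lambda_{(q)}}{\sqrt n}\sum_{h<L}\delta(h)\sqrt{\kappa_h}+\Lambda\Upsilon.\label{U3}
\end{align}
\end{theorem}

Under (A.M), all graphs are empty, and \eqref{U2} recovers the replacement step in Theorem 3 of \citet{Mies24}. The next result shows that every design attains each single term of the sum in \eqref{U1}, up to a factor two. In the lower bounds, $m=d=1$ and $g_t=1$.

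\begin{theorem}\label{thm:clique}
Fix any design with gap $L$, a lag $0\le h<L$, and $\Lambda>0$. Let $X_t=\eta_{t-h}$, so that $\delta(h)\le2$ and $\delta$ vanishes at all other lags. There are multipliers with error $\Lambda$ that satisfy \eqref{AV} and
\[
R_n=\Lambda\sqrt{\omega_h/n}\;\zeta,
\]
where $\zeta$ is a uniform random sign that is independent of some $n-1$ of the $n$ observations.
\end{theorem}

The supremum in time can be strictly larger. This is not an artifact of comparing $\hat g_tX_t$ with $g_tX_t$, because the second bound below holds for every coupling.

\begin{theorem}\label{thm:tree}
Let $w,r\ge1$ be integers with $w(2^r-1)\le n$, let $\Lambda>0$, and let $X_t=\eta_t$. There are a design with gap $1$, $\omega_0=w$ and $\chi_0\le rw$, and multipliers with error $\Lambda$ satisfying \eqref{AV} and $|e_t|\le\Lambda/\sqrt{rw}$, such that
\[
R^*\ge\tfrac13\Lambda\sqrt{rw/n}\qquad\text{almost surely.}
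\]
Moreover, for every coupling of $(\hat g_tX_t)_{t\le n}$ with iid standard Gaussian variables $Y_t$,
\[
\PP\left(\max_{k\le n}\Big|\frac1{\sqrt n}\sum_{t=1}^k(\hat g_tX_t-Y_t)\Big|\ge\frac{\Lambda}{6}\sqrt{\frac{rw}{n}}\right)\ge1-\frac{288\cdot2^r}{r\Lambda^2}.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:tree} attains the chromatic bound in \eqref{U2} up to a constant. For the largest admissible $r$, it gives $R^*\ge c\Lambda\sqrt{\omega_0\log(2n/\omega_0)/n}$. For $w=1$, the variables $e_tX_t$ in the example are rearranged martingale differences, and for those the factor $\sqrt{\log n}$ cannot be exceeded \citep{Kar20}. For general designs, we do not know whether the worst factor is the logarithm or its square root.
\end{remark}

Assumption \eqref{AV} is stated in terms of seeds. For independent data, it covers every estimator that uses the observations $X_i$, $i\in A_t$. If each $X_i$ depends only on $\epsilon_{i-M},\dots,\epsilon_i$, it covers estimators that omit all observations with $|i-t|<L+M$. Under physical dependence alone, no such translation is possible. The following statement uses a non-mixing autoregression of the type considered by \citet{And84}.

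\begin{proposition}\label{prop:ar}
Let $X_t=\sum_{h\ge0}3^{-h}\eta_{t-h}$, so that $\delta(h)\le2\cdot3^{-h}$. Let $T\subset[n]$ be nonempty, and choose any $s(t)>t$ for $t\in T$. For every $\Lambda>0$, there are multipliers with error $\Lambda$ such that $\hat g_t$ is a function of $X_{s(t)}$ for $t\in T$, $\hat g_t=1$ otherwise, and
\[
R_n\ge\tfrac12\Lambda\sqrt{|T|/n}\qquad\text{almost surely.}
\]
\end{proposition}

Up to a constant, this matches the Cauchy--Schwarz bound, which needs no measurability at all. If $|T|\asymp n$, the remainder is therefore negligible for all such multipliers only if $\Lambda\to0$, however distant the future observations are. In this sense, the one-sidedness of (A.M) is necessary for black-box estimators computed from a physically dependent series.

\section{Functional central limit theorem}

Now let $d$ and $m$ be fixed. We assume that the limit theorem holds with deterministic multipliers, that is, for some bounded covariance function $\Sigma_v$,
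\begin{equation}
\frac1{\sqrt n}\sum_{t=1}^{\lfloor un\rfloor}g_tX_t\wconv\int_0^u\Sigma_v^{1/2}\,dW_v. \tag{A.G}\label{AG}
\end{equation}
Sufficient conditions are discussed in Section 4 of \citet{Mies24}. Let $\bar\omega,\bar\chi,\bar\kappa$ be the maxima of $\omega_h,\chi_h,\kappa_h$ over the lags $h<L$ with $\delta(h)>0$.

\begin{theorem}\label{thm:fclt}
Assume \eqref{AV}, \eqref{AG}, $\sum_h\delta(h)=\mathcal O(1)$ and $\Lambda\Upsilon\to0$. If $\Lambda^2\bar\omega=o(n)$, the finite-dimensional distributions of $S_n$ converge to those of the limit in \eqref{AG}. Weak convergence in the Skorokhod space holds under each of the following conditions:
\begin{enumerate}[(a)]
\item $\Lambda^2\bar\omega\log^2n=o(n)$;
\item $\Lambda^2\bar\chi=o(n)$;
\item $\Lambda^2=o(n)$, $\bar\kappa=\mathcal O(1)$, and $\|\hat g_t-g_t\|$ is bounded uniformly in $t$ and $n$.
\end{enumerate}
\end{theorem}

For independent data, condition (c) lets a bounded multiplier use the entire past together with any triangle-free pattern of future observations, such as the one in Remark \ref{rem:cubes}. The accuracy required is then the same as for predictable multipliers. We do not know whether boundedness can be dropped, or whether a bounded clique number of the look-ahead graph suffices.

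For the converse, call $X_{t,n}=G_{t,n}(\epsilon_t)$ a \emph{standard array} if the variables are real, with mean zero, variance one and uniformly bounded $q$-th moments. Take $g_t=1$. Given a sequence of designs, we say that the CLT \emph{holds at accuracy} $\Lambda_n$ if $S_n(1)\wconv\mathcal N(0,1)$ for every standard array and all multipliers that satisfy \eqref{AV} and have error at most $\Lambda_n$. For the FCLT, we require $S_n\wconv W$.

\begin{theorem}\label{thm:iff}
\begin{enumerate}[(i)]
\item For every sequence of designs, the CLT holds at accuracy $\Lambda_n$ if and only if $\Lambda_n^2\omega_0=o(n)$. If $\chi_0=\mathcal O(\omega_0)$, the same equivalence holds for the FCLT.
\item Let $1\le w_n\le n$ be integers with $\Lambda_n^2w_n\log(2n/w_n)/n\to\infty$. There are designs with $\omega_0=w_n$, and multipliers with error $\Lambda_n$ satisfying \eqref{AV}, such that $\sup_u|S_n(u)|\to\infty$ in probability for $X_t=\eta_t$.
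\end{enumerate}
\end{theorem}

\begin{remark}
Take $\Lambda_n^2=n/(w_n\sqrt{\log n})$ in (ii), with $w_n=1$ or $w_n=\lfloor\sqrt n\rfloor$. The finite-dimensional distributions of $S_n$ then converge to those of $W$, while its supremum diverges. For $w_n=1$, no two multipliers use each other's observations. For $w_n=\lfloor\sqrt n\rfloor$, the bound on $|e_t|$ in Theorem \ref{thm:tree} shows that the multipliers converge to one uniformly.
\end{remark}

\section{Example: two-sided studentization}

Consider the two-sided window with half-width $b$ and a central gap,
\begin{equation}\label{window}
A_t=\{i:L\le|i-t|\le b\},\qquad 1\le L\le b<n.
\end{equation}
The choice $L=1$ is a leave-one-out smoother.

\begin{theorem}\label{thm:window}
For the design \eqref{window}, we have $\omega_0\ge b/L$ and $\chi_h\le3b/L$ for all $h<L$. Hence the FCLT holds at accuracy $\Lambda_n$ if and only if $\Lambda_n^2b/L=o(n)$. For a time series with $\delta(h)\le\Theta(h+1)^{-\beta}$, $\beta>1$, and multipliers satisfying \eqref{AV},
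\[
\EE R^*\le C_\beta\Theta\Lambda\left(\sqrt{\frac b{nL}}+L^{\frac12-\beta}\right).
\]
\end{theorem}

We apply this to the studentization problem in Section 5 of \citet{Mies24}. Let $X_t=\Sigma(t/n)^{1/2}Z_t$, where the $Z_t$ are iid and centered, with identity covariance and finite fourth moment. Let $\Sigma$ be Lipschitz with $\Sigma(u)\succeq cI$ for a known $c\in(0,1]$. With $g_t=\Sigma(t/n)^{-1/2}$, condition \eqref{AG} is Donsker's theorem. Choose $b=\lfloor n^{2/3}\rfloor$ and $L\le b/2$.

Average $X_iX_i^T$ over $i\in A_t\cap[n]$, raise all eigenvalues below $c$ to $c$, and take the inverse square root. The average has mean squared error $\mathcal O(b^{-1}+b^2n^{-2})$, and the other two operations are Lipschitz, so this estimator has $\Lambda^2=\mathcal O(n^{1/3})$. At this accuracy, $\Lambda^2b/(nL)=\mathcal O(1/L)$. Thus, \emph{every estimator with this rate that uses only the window \eqref{window} gives $S_n\wconv W$, provided that $L\to\infty$, however slowly.}

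A fixed gap is not enough. Let $d=1$, and let $K$ be a largest clique of $H_0$. For $t\in K$, add
\[
\frac{\sqrt n}{\omega_0}\prod_{s\in K\setminus\{t\}}\sgn X_s
\]
to the estimator above. This changes each multiplier by $\mathcal O(n^{-1/6})$, and preserves $\Lambda^2=\mathcal O(n^{1/3})$ throughout the model. For $\Sigma\equiv1$ and $Z_t=\eta_t$, the original estimator equals one. By the proof of Theorem \ref{thm:clique}, $S_n(1)$ then converges to the sum of a standard Gaussian variable and an independent random sign.

Finally, no other design avoids discarding data.

\begin{proposition}\label{prop:turan}
Let $A_t\subset[n]\setminus\{t\}$, and let $\ell=n^{-1}\sum_t(n-|A_t|)$ be the average number of observations withheld from a multiplier. Then $\ell\ge\frac12(n/\omega_0+1)$. In particular, the CLT can hold at accuracy $\Lambda_n$ only if $\Lambda_n^2=o(\ell)$.
\end{proposition}

The order is attained, also for the FCLT, by \eqref{window} with $b=n-1$. Equality holds if $[n]$ is cut into $J$ equal consecutive folds and $\hat g_t$ uses all other folds as well as the earlier observations of its own fold. This design has $\omega_0=\chi_0=J$, like $J$-fold cross-fitting, but withholds about half as many observations.

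\section*{Proofs}

\subsection*{Proof of Theorem \ref{thm:ineq}}

\underline{Part (i):} The operators $\EE^i$ are commuting orthogonal projections on $\Le_2$. Hence the Hoeffding projections
\[
P_S=\prod_{i\in S}(1-\EE^i)\prod_{i\in[n]\setminus S}\EE^i,\qquad S\subset[n],
\]
are mutually orthogonal and sum to the identity. By \eqref{B}, $P_S\xi_t\ne0$ implies $t\in S\subset B_t$. For fixed $S$, the indices $t$ with $P_S\xi_t\ne0$ therefore form a clique of $H$. By the Cauchy--Schwarz inequality, every $J\subset[n]$ satisfies
\begin{equation}\label{L2}
\Big\|\sum_{t\in J}\xi_t\Big\|_{\Le_2}^2=\sum_S\Big\|\sum_{t\in J}P_S\xi_t\Big\|_{\Le_2}^2\le\omega\sum_S\sum_{t\in J}\|P_S\xi_t\|_{\Le_2}^2=\omega\sum_{t\in J}\|\xi_t\|_{\Le_2}^2.
\end{equation}

\underline{Part (ii):} For $0\le j\le\lfloor\log_2(n/\omega)\rfloor$, let $\mathcal J_j$ consist of the intervals $(a2^j\omega,(a+1)2^j\omega]$, $a=0,1,\dots$, that lie in $[n]$. Every interval $[1,k]$ is the disjoint union of at most one member of each $\mathcal J_j$ and fewer than $\omega$ further indices. Thus,
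\[
F^*\le\sum_j\Big(\sum_{J\in\mathcal J_j}\Big\|\sum_{t\in J}\xi_t\Big\|^2\Big)^{1/2}+\sqrt\omega\Big(\sum_{t=1}^n\|\xi_t\|^2\Big)^{1/2}.
\]
There are at most $\log_2(4n/\omega)$ terms, and by \eqref{L2} each has $\Le_2$ norm at most $\sqrt\omega\,\sigma_2$.

Next, let $I$ be an independent set of $H^+$, and define
\[
\G_t^I=\sigma\big(\epsilon_i:i\notin I\cap(t,n]\big),\qquad t=0,\dots,n.
\]
For $t\in I$, the set $B_t$ avoids $I\cap(t,n]$. So every integrable $\F_{B_t}$-measurable $f$ satisfies
\begin{equation}\label{filtration}
f\text{ is $\G_t^I$-measurable},\qquad\EE(f\mid\G_{t-1}^I)=\EE^tf.
\end{equation}
In particular, $(\xi_t\mathbf 1_{t\in I})_t$ is a martingale difference sequence. Applying Doob's inequality to each of the $\chi$ colour classes gives
\[
\|F^*\|_{\Le_2}\le2\sum_I\Big(\sum_{t\in I}\|\xi_t\|_{\Le_2}^2\Big)^{1/2}\le2\sqrt\chi\,\sigma_2.
\]

\underline{Part (iii):} We will write $F_n$ as a martingale whose increments are themselves sums of at most $\kappa$ martingales. The inner martingales have different filtrations. The next lemma is suited to this, because it can be summed over any family of martingales. It combines the good-$\lambda$ method of \citet{Bur73} with an exponential supermartingale used by \citet{BT08}.

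\begin{lemma}\label{lem:good}
Let $(M_k)_{k\le n}$ be a real square integrable martingale with $M_0=0$, increments $D_k$ and filtration $(\G_k)$. Put $V_k=\sum_{i\le k}[D_i^2+\EE(D_i^2\mid\G_{i-1})]$. Then, for $\lambda\ge9$,
\[
\EE(M_n^2-\lambda V_n)_+\le72\,e^{-\lambda/18}\,\EE M_n^2.
\]
\end{lemma}

\begin{proof}
For all real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence $\exp(\theta M_k-\theta^2V_k/2)$ is a supermartingale for every $\theta\in\R$. Fix $x>0$, put $v=9x^2/\lambda\le x^2$, and let $\tau$ be the first time at which $|M_k|>x$. On the event $E_x=\{|M_n|>3x,\ V_n\le v\}$, we have $\tau\le n$ and $|D_\tau|\le x$. Therefore $|M_n-M_\tau|>x$ and $V_n-V_\tau\le v$ on this event. Restart the supermartingale at $\tau$, with $\theta=\pm x/v$. Markov's inequality yields
\[
\PP(E_x)\le2e^{-x^2/(2v)}\PP(\tau\le n)=2e^{-\lambda/18}\,\PP\big(\max_k|M_k|>x\big).
\]
Consequently,
\[
\EE(M_n^2-\lambda V_n)_+=\int_0^\infty18x\,\PP(E_x)\,dx\le18e^{-\lambda/18}\,\EE\max_kM_k^2,
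\]
and Doob's inequality completes the proof.
\end{proof}

Suppose first that $m=1$ and $\sigma_q<\infty$. Let $\Delta_s=(1-\EE^s)\EE^{s+1}\cdots\EE^n$ for $s\in[n]$. These are the martingale difference operators of the filtration $(\G_s^{[n]})_s$. By \eqref{B}, $\xi_t=\sum_s\Delta_s\xi_t$. Moreover, $\Delta_s\xi_t=0$ unless $t\in T_s$: for $s<t$ the factor $\EE^t$ annihilates $\xi_t$, and for $s\notin B_t$ the factor $1-\EE^s$ does. Split $T_s$ into independent sets $I_{s,1},\dots,I_{s,\kappa}$, some possibly empty, and put
\[
M_{s,j}=\sum_{t\in I_{s,j}}\Delta_s\xi_t,\qquad U=\sum_{s,j}M_{s,j}^2.
\]
Then $\Delta_sF_n=\sum_jM_{s,j}$. Burkholder's inequality states that a real martingale starting at zero and its square function have equivalent $\Le_p$ norms, $1<p<\infty$. It gives
\begin{equation}\label{outer}
\|F_n\|_{\Le_p}^2\le C_p\Big\|\sum_s(\Delta_sF_n)^2\Big\|_{\Le_{p/2}}\le C_p\,\kappa\,\|U\|_{\Le_{p/2}}.
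\end{equation}

The variable $\Delta_s\xi_t$ is $\F_{B_t}$-measurable and satisfies $\EE^t\Delta_s\xi_t=0$. By \eqref{filtration} with $I=I_{s,j}$, the sum $M_{s,j}$ is the terminal value of a martingale in $t$. For this martingale, the quantity $V_n$ of Lemma \ref{lem:good} is
\[
V_{s,j}=\sum_{t\in I_{s,j}}\big[(\Delta_s\xi_t)^2+\EE^t(\Delta_s\xi_t)^2\big].
\]
The operator $\EE^t$ does not depend on $s$ or $j$, although the filtration does. We can therefore sum over $s$ and $j$ to obtain
\[
V:=\sum_{s,j}V_{s,j}=\sum_t(Q_t+\EE^tQ_t),\qquad Q_t=\sum_s(\Delta_s\xi_t)^2.
\]
Burkholder's inequality for $\xi_t$ gives $\|Q_t\|_{\Le_{q/2}}\le C_q\|\xi_t\|_{\Le_q}^2$. Hence $\|V\|_{\Le_{q/2}}\le2C_q\sigma_q^2$.

By homogeneity, assume $\|V\|_{\Le_{q/2}}=1$. Then $\EE U=\frac12\EE V\le\frac12$. Summing Lemma \ref{lem:good} over $s$ and $j$ yields $\EE(U-\lambda V)_+\le36e^{-\lambda/18}$ for $\lambda\ge9$. For $x\ge e$, choose $\lambda=9q\log x$. Then
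\[
\PP(U>2x)\le\PP(V>x/\lambda)+\PP(U-\lambda V>x)\le\Big(\frac{9q\log x}{x}\Big)^{q/2}+36x^{-q/2-1}.
\]
Since $p<q$, it follows that $\|U\|_{\Le_{p/2}}\le C_{p,q}$. Undoing the normalization and using \eqref{outer}, we obtain $\|F_n\|_{\Le_p}^2\le C_{p,q}\kappa\sigma_q^2$. The argument applies equally to the summands in any interval $J$, so
\begin{equation}\label{intervals}
\EE\Big|\sum_{t\in J}\xi_t\Big|^p\le\Big(\sum_{t\in J}a_t\Big)^{p/2},\qquad a_t=C_{p,q}\,\kappa\,\|\xi_t\|_{\Le_q}^2.
\end{equation}
By Theorem 1 of \citet{Mor76}, if real random variables satisfy \eqref{intervals} for all intervals, with $p>2$ and numbers $a_t\ge0$, then $\EE\max_k|F_k|^p\le C_p(\sum_ta_t)^{p/2}$. This proves (iii) for $m=1$.

For general $m$, let $\gamma$ be an independent standard Gaussian vector in $\R^m$, so that $\EE_\gamma|\langle\gamma,x\rangle|^p=c_p\|x\|^p$. Apply the scalar result to $\langle\gamma,\xi_t\rangle$ for fixed $\gamma$, and then the inequalities of Jensen and Minkowski in $\gamma$:
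\begin{align*}
c_p\,\EE(F^*)^p\le\EE_\gamma\EE\max_k|\langle\gamma,F_k\rangle|^p
&\le C_{p,q}\,\kappa^{p/2}\,\EE_\gamma\Big(\sum_t\|\langle\gamma,\xi_t\rangle\|_{\Le_q}^2\Big)^{p/2}\\
&\le C_{p,q}\,\kappa^{p/2}\big(c_q^{2/q}\sigma_q^2\big)^{p/2}.\tag*{\qed}
\end{align*}

\subsection*{Proof of Theorem \ref{thm:upper}}

Let $\bar X_t=\EE(X_t\mid\F_{(t-L,t]})$. By martingale convergence,
\[
X_t-\bar X_t=\sum_{h\ge L}\big[\EE(X_t\mid\F_{[t-h,t]})-\EE(X_t\mid\F_{(t-h,t]})\big].
\]
The terms are orthogonal, and the $h$-th term equals $\EE(X_t-X_t^{(h)}\mid\F_{[t-h,t]})$. Thus $\|X_t-\bar X_t\|_{\Le_2}\le\Upsilon$, and
\[
\frac1{\sqrt n}\,\EE\sum_t\|e_t(X_t-\bar X_t)\|\le\frac{\Upsilon}{\sqrt n}\sum_t\|e_t\|_{\Le_2}\le\Lambda\Upsilon.
\]
Since $X_t$ is centered, $\bar X_t=\sum_{h=0}^{L-1}Z_{t,h}$ with
\[
Z_{t,h}=\EE(X_t\mid\F_{(t-L,t-h]})-\EE(X_t\mid\F_{(t-L,t-h)})=\EE(X_t-X_t^{(h)}\mid\F_{(t-L,t-h]}).
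\]
We have $\|Z_{t,h}\|_{\Le_q}\le\delta(h)$ and $\EE^{t-h}Z_{t,h}=0$. Because of the gap, $e_t$ does not depend on the seeds with indices in $(t-L,t]$. So $\xi_t=e_tZ_{t,h}$ satisfies $\EE^{t-h}\xi_t=0$ and, by independence, $\|\xi_t\|_{\Le_p}\le\delta(h)\|e_t\|_{\Le_p}$ for $p\in\{2,q\}$.

For fixed $h$, condition \eqref{B} therefore holds for the shifted seeds $\epsilon_i'=\epsilon_{i-h}$ and the sets
\[
B_t=(A_t+h)\cup(t-L+h,t].
\]
It remains to identify the graphs. For $s<t$, we have $t\in B_s$ if and only if $t-h\in A_s$. Hence the look-ahead graph is $H_h^+$. If $t-h\in A_s$, then $t-h>s-L$ and the gap force $t-h\ge s+L$. In that case $s\notin(t-L+h,t]$, so $s\in B_t$ if and only if $s-h\in A_t$. Hence the mutual graph is $H_h$. Apply Theorem \ref{thm:ineq} for each $h$, with $p=(q+2)/2$ in part (iii), and sum over $h$. \qed

\subsection*{Proof of Theorem \ref{thm:clique}}

Let $K$ be a clique of $H_h$ with $\omega_h$ vertices. Put
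\[
e_t=\frac{\Lambda}{\sqrt{\omega_h}}\prod_{s\in K\setminus\{t\}}\eta_{s-h}\quad\text{for }t\in K,\qquad e_t=0\quad\text{otherwise.}
\]
Then \eqref{AV} holds and $\sum_te_t^2=\Lambda^2$. For every $t\in K$, we have $e_tX_t=\Lambda\zeta/\sqrt{\omega_h}$ with the same sign $\zeta=\prod_{s\in K}X_s$. For any $t_0\in K$, this sign is uniform and independent of $(X_t)_{t\ne t_0}$. \qed

\subsection*{Proof of Theorem \ref{thm:tree}}

Take the complete binary tree with $r$ levels. Order its $2^r-1$ nodes so that every node comes after its left subtree and before its right subtree. In this order, assign to the nodes $v$ consecutive blocks $J_v$ of $w$ times each. The blocks cover $[N]$, where $N=w(2^r-1)$. For $t\in J_v$, let $A_t$ consist of $J_v\setminus\{t\}$ and the blocks of all proper ancestors of $v$. For $t>N$, let $A_t=\emptyset$ and $e_t=0$.

Two times are adjacent in $H_0$ exactly if they lie in the same block, so $\omega_0=w$. Colouring a time by the level of its node and its position in the block shows that $\chi_0\le rw$.

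Let $\zeta_v=\prod_{t\in J_v}\eta_t$. Define a random path of $r$ nodes that starts at the root and moves from $v$ to the right child if $\zeta_v=1$, and to the left child otherwise. With $a=\Lambda/\sqrt{rw}$, put
\[
e_t=a\,\mathbf 1\{v\text{ is on the path}\}\prod_{s\in J_v\setminus\{t\}}\eta_s,\qquad t\in J_v.
\]
Whether $v$ is on the path is decided by its proper ancestors, so \eqref{AV} holds. Also, $\sum_te_t^2=a^2rw=\Lambda^2$. The block $J_v$ contributes $aw\zeta_v$ to $\sum_te_tX_t$ if $v$ is on the path, and zero otherwise.

A node on the path with $\zeta_v=1$ precedes all deeper nodes of the path, and a node with $\zeta_v=-1$ follows them. So, in time order, all positive contributions come before all negative ones. If $r_+$ of them are positive, the partial sums take the values $awr_+$ and $aw(2r_+-r)$. One of these has modulus at least $awr/3$. Hence
\[
\max_{k\le N}\Big|\sum_{t\le k}e_tX_t\Big|\ge\frac{awr}3=\frac{\Lambda\sqrt{rw}}3.
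\]

For the second claim, let $x=\Lambda\sqrt{rw}/12$. By Kolmogorov's inequality, $\max_{k\le N}|\sum_{t\le k}X_t|\le x$ with probability at least $1-N/x^2$. On this event, $\max_{k\le N}|\sum_{t\le k}\hat g_tX_t|\ge3x$. Likewise, $\max_{k\le N}|\sum_{t\le k}Y_t|\le x$ with probability at least $1-N/x^2$. Under any coupling, the two partial sum processes therefore differ by at least $2x$, except with probability at most $2N/x^2\le288\cdot2^r/(r\Lambda^2)$. \qed

\subsection*{Proof of Proposition \ref{prop:ar}}

Since $|X_t-\eta_t|\le\frac12$, we have $\eta_t=\sgn X_t$ and $X_{t-1}=3(X_t-\sgn X_t)$. By iteration, $\eta_t$ is a function of $X_s$ for every $s\ge t$. Take $e_t=\Lambda|T|^{-1/2}\eta_t$ for $t\in T$, and use $\eta_tX_t\ge\frac12$. \qed

\subsection*{Proof of Theorem \ref{thm:fclt}}

The difference between $S_n(u)$ and the left side of \eqref{AG} is $R_{\lfloor un\rfloor}$. The first claim follows from \eqref{U1}. Under (a) or (b), \eqref{U2} gives $\EE R^*\to0$. Under (c), suppose that $\|e_t\|\le C$. Then $\|e_t\|_{\Le_q}^2\le C^{2-4/q}\|e_t\|_{\Le_2}^{4/q}$, and by concavity,
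\[
\Lambda_{(q)}^2/n\le C^{2-4/q}\,(\Lambda^2/n)^{2/q}\to0.
\]
So $\EE R^*\to0$ by \eqref{U3}. \qed

\subsection*{Proof of Theorem \ref{thm:iff}}

(i) A standard array satisfies Lyapunov's condition, and hence \eqref{AG} with limit $W$. It also has $\Upsilon=0$ and $\delta(0)=\mathcal O(1)$. So sufficiency follows from Theorem \ref{thm:fclt}.

Conversely, suppose that $\Lambda_n^2\omega_0/n\ge\lambda^2>0$ along a subsequence. On this subsequence, apply Theorem \ref{thm:clique} with $h=0$ and $\Lambda=\lambda\sqrt{n/\omega_0}\le\Lambda_n$. Then $S_n(1)=n^{-1/2}\sum_t\eta_t+\lambda\zeta$, and $\zeta$ is independent of all but one of the summands. The characteristic function of $S_n(1)$ thus converges to $e^{-y^2/2}\cos(\lambda y)$, which is not Gaussian. Both the CLT and the FCLT fail.

(ii) Apply Theorem \ref{thm:tree} with $w=w_n$ and $r=\lfloor\log_2(1+n/w_n)\rfloor\ge\frac14\log_2(2n/w_n)$. Then $R^*\to\infty$, whereas $\max_k|n^{-1/2}\sum_{t\le k}\eta_t|=\mathcal O_P(1)$. \qed

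\subsection*{Proof of Theorem \ref{thm:window}}

The times $1+jL$, $0\le j\le\lfloor b/L\rfloor$, form a clique of $H_0$, so $\omega_0\ge b/L$. The graph $H_h^+$ joins $s<t$ exactly if $L'\le t-s\le b'$, where $L'=L+h$ and $b'=b+h$. Colour $t$ by $\lfloor t/L'\rfloor$ modulo $\lceil b'/L'\rceil+1$. Two times of equal colour are less than $L'$ or more than $b'$ apart. Hence $\chi_h\le b'/L'+2\le3b/L$.

The equivalence follows from Theorem \ref{thm:iff}(i). The last bound follows from \eqref{U2}, since $\sum_h\delta(h)\le C_\beta\Theta$ and $\Upsilon\le\Theta L^{1/2-\beta}$. \qed

\subsection*{Proof of Proposition \ref{prop:turan}}

A pair $\{s,t\}$ contributes two to $\sum_t|A_t|$ if it is an edge of $H_0$, and at most one otherwise. By Tur\'an's theorem, a graph on $n$ vertices with clique number $\omega_0$ has at most $(1-1/\omega_0)n^2/2$ edges. Therefore,
\[
\sum_t|A_t|\le\frac{n(n-1)}2+\Big(1-\frac1{\omega_0}\Big)\frac{n^2}2=n^2-\frac n2\Big(\frac n{\omega_0}+1\Big).
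\]
This is the first claim. It implies $\Lambda_n^2\omega_0/n\ge\Lambda_n^2/(2\ell)$, so the second follows from Theorem \ref{thm:iff}(i). \qed

\end{document}
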